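\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DT}{\alpha_{\rm DT}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Spatial Coupling Does Not Help Convex Estimators:\\ Sharp Limits in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatially coupled designs allow message passing to recover a sparse vector at the information-theoretic limit. It was observed in 2012 that the same designs bring no gain to $\ell_1$ minimisation, which left open whether a better coupling, or a better convex penalty, could do so. We prove that none can. For any prior on the coordinates of the signal, no coupling of large blocks lowers the recovery threshold of any separable convex penalty, or of the class of all symmetric convex penalties. In particular, no such design beats the Donoho--Tanner transition. The result follows from an exact finite-dimensional inequality: among all designs whose kernel is invariant under rotations within blocks, the i.i.d.\ Gaussian matrix is the most likely to avoid a given product of convex cones. We complement it in two directions: a) with noise, penalised least squares on a coupled Gaussian design cannot beat the convex envelope of the i.i.d.\ learning curve; b) for arbitrary Gaussian variance profiles, with no block structure, the Donoho--Tanner threshold remains optimal to leading order at small sparsity.
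\end{abstract}

\section{Introduction}
The number of samples needed to learn a structured vector depends on both the algorithm and the design. Consider a vector in $\R^d$ with a fraction $\varepsilon$ of non-zero entries, observed through $n=\alpha d$ linear measurements. For an i.i.d.\ Gaussian design, $\ell_1$ minimisation succeeds above, and fails below, the Donoho--Tanner threshold \cite{Don06,DT09,ALMT}
\begin{equation}\label{eq:DT}
\DT(\varepsilon)=\min_{t\ge0}\Big\{\varepsilon(1+t^2)+(1-\varepsilon)\,\E(|g|-t)_+^2\Big\},\qquad g\sim\mathcal N(0,1).
\end{equation}
This is well above the information-theoretic limit $\alpha=\varepsilon$. Spatial coupling closes the gap. The coordinates are split into blocks and the variances of the design follow a band profile, so that Bayesian message passing decodes the blocks one after the other \cite{KP10,KMSSZ,DJM}.

Can convex estimators, which need no prior and are far more widely used, profit from the same mechanism? The authors of \cite{KMSSZ} computed the $\ell_1$ phase diagram for their seeded matrices and found that the performance was in general slightly worse. They concluded that the gain is specific to the Bayesian approach. Such a computation tests a few profiles and one penalty, whereas a coupled design has arbitrarily many free parameters. To our knowledge, the conclusion has not been proved, even for $\ell_1$. Here we prove it for all block profiles, all priors and all separable or symmetric convex penalties.

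\paragraph{Model definition} The signal $x\in\R^d$ has i.i.d.\ entries of law $\pi$. We observe $y=Ax$, where $A\in\R^{n\times d}$ is independent of $x$. A convex function $f$ \emph{recovers} $x$ if $x$ is the unique solution of
\begin{equation}\label{eq:prog}
\min_{w\in\R^d}f(w)\quad\text{subject to}\quad Aw=y.
\end{equation}
The coordinates are split into $L$ blocks of sizes $d_1,\dots,d_L$, and $b(j)$ is the block of coordinate $j$. We call $A$ \emph{block-invariant} if
\begin{equation}\label{eq:inv}
O\ker A\overset{\rm law}{=}\ker A\qquad\text{for all }O=\mathrm{diag}(O_1,\dots,O_L),\quad O_b\in\mathrm O(d_b).
\end{equation}
The main example is a matrix with independent entries $A_{ij}\sim\mathcal N(0,W_{i,b(j)})$. The variances $W_{ib}\ge0$ are arbitrary: they can vanish, depend on $d$, and change from row to row. This covers the designs of \cite{KMSSZ,DJM,PHV}. Condition \eqref{eq:inv} also allows dependent rows, blocks that are observed directly, and the coupled orthogonally invariant matrices of \cite{Tak}.

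Our \textbf{main contributions} are as follows.
\begin{description}[wide=0pt,noitemsep]
\item[(C1)] In Sec.~\ref{sec:main} we prove that, for every $n$ and every product of convex cones, the i.i.d.\ Gaussian design is exactly optimal among block-invariant designs.
\item[(C2)] We deduce that no block-invariant design with $L=o(d)$ lowers the threshold of convex recovery. For Bernoulli--Gaussian signals, every symmetric convex penalty fails below $\DT$, even one chosen after seeing the design and the signal.
\item[(C3)] In Sec.~\ref{sec:noise} we consider noisy observations. The error of penalised least squares on a coupled Gaussian design is at least the convex envelope of the i.i.d.\ learning curve. For the Lasso, uncoupled designs already approach this bound.
\item[(C4)] In Sec.~\ref{sec:free} we remove the blocks. For any matrix with independent Gaussian columns, $\ell_1$ minimisation needs $\alpha\ge(1-o(1))\DT(\varepsilon)$ as $\varepsilon\to0$.
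\end{description}

\paragraph{Relation to previous work} The closest rigorous result that we know concerns error-correcting codes. Bazzi, Ghazi and Urbanke \cite{BGU} showed that linear programming decoding has the same threshold on a spatially coupled ensemble as on its tail-biting version. In regression, Celentano and Montanari \cite{CM} proved a lower bound on the error of convex penalties for i.i.d.\ Gaussian designs. Our results show that spatial coupling does not remove this obstruction. Universality theorems such as \cite{BLM} show that certain homogeneous ensembles share the Gaussian threshold. Coupled designs have thresholds that depend on the profile, so what is needed is an inequality valid for all profiles. The comparison theorem of \cite{Akh} computes the error for a given profile with finitely many blocks, and we use it for (C3).

On the technical side, (C1) joins two classical formulas. For one block it is the conic Crofton formula \cite{SW,ALMT}. For blocks of size one it is the counting theorem of Wendel and Cover \cite{Wen,Cov}, which was applied to sparse recovery in \cite{DT10}. Related distribution-free formulas for reflection groups appear in \cite{KVZ}. Applying the kinematic formula to several independently rotated cones in turn is an idea used for demixing by McCoy and Tropp \cite{MT}. We use it against an arbitrary subspace, which is how the profile drops out.

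\section{Technical results}\label{sec:main}
We first state the finite-dimensional inequality and then its consequence for thresholds. All cones are convex, Borel and contain the origin. For a cone $C\subset\R^m$ and i.i.d.\ standard Gaussian vectors $g_1,g_2,\dots$, let
\[
N(C)=\min\{j\ge0:\ C\cap g_1^\perp\cap\dots\cap g_j^\perp=\{0\}\}.
\]
This random variable lies in $\{0,\dots,m\}$. When $C$ is the descent cone of a penalty, it is the number of i.i.d.\ measurements needed for recovery.

\begin{theorem}[Optimality of the i.i.d.\ design]\label{th:cone}
Let $A\in\R^{n\times d}$ be block-invariant, and let $G\in\R^{n\times d}$ have i.i.d.\ standard Gaussian entries. Let $C=C_1\times\dots\times C_L$, where $C_b\subset\R^{d_b}$ are convex cones, and let $N_b$ be independent with the laws of $N(C_b)$. Then
\begin{equation}\label{eq:main}
\PP\big(\ker A\cap C=\{0\}\big)\ \le\ \PP\big(\ker G\cap C=\{0\}\big)\ \le\ \PP\Big(\sum_{b=1}^L(N_b-1)\le n\Big).
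\end{equation}
\end{theorem}

The last bound says that coupling saves at most one measurement per block, compared with treating each block separately. For the asymptotic statement we assume the following.
\begin{description}[wide=0pt,noitemsep]
\item[(A1)] The entries of $x$ are i.i.d.\ with a fixed law $\pi$, and are independent of $A$.
\item[(A2)] The design is block-invariant with $L=o(d)$. The average block size may thus diverge arbitrarily slowly.
\item[(A3)] $n,d\to\infty$ with $n/d\to\alpha$.
\end{description}
We consider two recovery events. Given a convex $\rho:\R\to\R\cup\{+\infty\}$ that is finite $\pi$-almost everywhere, $\mathcal R_\rho$ is the event that $f(w)=\sum_j\lambda_{b(j)}\rho(w_j)$ recovers $x$ for some weights $\lambda_b>0$. Next, $\mathcal R_{\rm sym}$ is the event that $x$ is recovered by some convex $f$ that is finite at $x$ and invariant under permutations within blocks. In both events the penalty may depend on $A$ and $x$.

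\begin{theorem}[No gain in the recovery threshold]\label{th:thr}
Fix $\pi$, and let $\mathcal R$ be $\mathcal R_\rho$ or $\mathcal R_{\rm sym}$. There is a number $\alpha^\star\in[0,1]$, depending only on $\pi$ and on $\rho$ in the first case, such that under (A1--A3):
\begin{enumerate}[label=(\roman*),noitemsep]
\item if $\alpha>\alpha^\star$, then $\PP(\mathcal R)\to1$ for the i.i.d.\ Gaussian design with $L=1$;
\item if $\alpha<\alpha^\star$, there is $c>0$ such that, for every sequence of designs satisfying (A2), $\PP(\mathcal R)\le e^{-cd}$ for all large $d$.
\end{enumerate}
\end{theorem}

\paragraph{The case of sparse signals} For sparse priors the threshold is explicit, and we can also quantify the effect of blocks of finite size.

\begin{corollary}\label{cor:sparse}
Let $\pi=(1-\varepsilon)\delta_0+\varepsilon\nu$, with $0<\varepsilon<1$ and $\nu(\{0\})=0$. Then $\alpha^\star=\DT(\varepsilon)$
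\begin{enumerate}[label=(\alph*),noitemsep]
\item for $\mathcal R_\rho$ with $\rho=|\cdot|$, whatever $\nu$ is;
\item for $\mathcal R_{\rm sym}$, if $\nu$ has no atoms and gives mass $1/2$ to each half-line.
\end{enumerate}
If all blocks instead have the same fixed size $m$, then in both cases $\PP(\mathcal R)\le e^{-cd}$ for large $d$ whenever $\alpha<\DT(\varepsilon)-C_0\sqrt{\log(2m)/m}$. Here $C_0$ is an absolute constant.
\end{corollary}

For example, take a Bernoulli--Gaussian signal with $\varepsilon=0.1$. Message passing on a suitable coupled design succeeds at every $\alpha>0.1$ \cite{DJM}. On the same design, and on any other satisfying (A2), all symmetric convex penalties fail below $\DT(0.1)\approx0.33$.

\paragraph{Narrative of the proof} The details are in Appendices~\ref{app:proof} and~\ref{app:sparse}. By \eqref{eq:inv}, we can freeze the kernel and rotate each cone $C_b$ at random. The kinematic formula shows that a rotated cone meets any other cone with the same probability as a random half-subspace of dimension $N_b$ does. We replace the cones by half-subspaces one block at a time, which leaves the probability unchanged. What remains is a dimension count and one random sign per block, and Cover's theorem shows that a kernel in general position is best. For Theorem~\ref{th:thr}, the descent cone contains the product of the descent cones of the blocks. Its statistical dimension is therefore superadditive, and Fekete's lemma shows that little is lost by passing to this product when the blocks are large.

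\paragraph{Smooth profiles} Since the bound in Theorem~\ref{th:thr} is exponential, it survives a change of measure. Let $A'$ be independent of $x$, with Kullback--Leibler divergence $D=o(d)$ from a design $A$ satisfying (A2). For $\alpha<\alpha^\star$, the data processing inequality gives $\PP_{A'}(\mathcal R)\le(D+\log2)/(cd)\to0$. As an example, take independent entries $A'_{ij}\sim\mathcal N(0,W_i(j/d))$, where each $\log W_i$ is $\Lambda$-Lipschitz and $\Lambda=o(\sqrt d)$. Freezing the variances on windows of $m$ columns gives $D=O(nd(\Lambda m/d)^2)$, which is $o(d)$ if $m\to\infty$ slowly enough.

\section{Results on noisy data and unstructured profiles}

\subsection{Learning curves with noise}\label{sec:noise}
Coupling could still reduce the error when exact recovery is impossible. We study this question for Gaussian designs with a fixed number $K$ of row blocks and $L$ of column blocks, of sizes satisfying $n_a/d\to\alpha_a>0$ and $d_b/d\to\beta_b>0$. The entries are independent, with law $\mathcal N(0,W_{ab}/d)$ in block $(a,b)$. The matrix $W\ge0$ has no zero row, and the columns are normalised by $\sum_a\alpha_aW_{ab}=1$. We set $\alpha=\sum_a\alpha_a$.

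We observe $y=Ax+\sigma\xi$, with $\sigma>0$ and an independent $\xi\sim\mathcal N(0,I_n)$. The prior has finite, non-zero variance. Let $\mathcal P$ be a class of convex functions $\R\to\R$ that is closed under multiplication by positive scalars, and whose members each have a unique minimiser. Examples are $\{\lambda|\cdot|:\lambda>0\}$ and the class of all such functions. For fixed $\omega_a>0$ and $\rho_b\in\mathcal P$, consider
\begin{equation}\label{eq:erm}
\hat w\in\argmin_{w\in\R^d}\ \sum_{a=1}^K\frac{\omega_a}{2}\|y_a-A_aw\|^2+\sum_{j=1}^d\rho_{b(j)}(w_j),
\end{equation}
where $A_a$ and $y_a$ are the row blocks. With independent scalars $x\sim\pi$ and $z\sim\mathcal N(0,1)$, define
\begin{equation}\label{eq:curve}
R(\tau)=\inf_{\rho\in\mathcal P}\E\big(\Prox_\rho(x+\tau z)-x\big)^2,\qquad
e(\alpha)=\inf\Big\{E>0:\ R\big(\sqrt{\sigma^2+E/\alpha}\big)\le E\Big\},
\end{equation}
where $\Prox_\rho(u)=\argmin_w\{(w-u)^2/2+\rho(w)\}$. Let $\bar e$ be the greatest convex minorant of $e$ on $(0,\infty)$.

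\begin{theorem}[No gain in the estimation error]\label{th:noise}
For every such profile, weights and penalties, and every $\eta>0$, with probability tending to one all solutions of \eqref{eq:erm} satisfy
\[
\frac1d\|\hat w-x\|^2\ \ge\ \bar e(\alpha)-\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The curve $e$ is the state evolution fixed point of the i.i.d.\ design with the best proximal denoiser in $\mathcal P$. For general convex penalties it is the scalar form of the barrier in \cite{CM}. For $\ell_1$ it is the error of the optimally tuned Lasso \cite{BM,MMB}, and in that case the bound cannot be improved. Indeed, one approaches $\bar e(\alpha)$ by splitting the coordinates into two groups and measuring each with its own i.i.d.\ matrix, with no coupling between them.

\subsection{Arbitrary variance profiles}\label{sec:free}
Our last result assumes no structure on the variances. It applies, for instance, to any sparse graph with independent Gaussian weights on its edges.

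\begin{theorem}\label{th:free}
Assume (A1) and (A3), with $\pi(\{0\})=1-\varepsilon$ and $0<\varepsilon<1$. Let the columns of $A$ be independent centred Gaussian vectors with arbitrary covariances. If $\|\cdot\|_1$ recovers $x$ with probability tending to one, then
\begin{equation}\label{eq:free}
\varepsilon\le\alpha\Big(\varepsilon+\frac1{t^2}+\frac{\alpha}{\PP(|g|>t)}\Big)\qquad\text{for all }t>0 .
\end{equation}
In particular, $\alpha\ge(1-o(1))\DT(\varepsilon)$ as $\varepsilon\to0$, uniformly over such designs.
\end{theorem}

The proof is in Appendix~\ref{app:free}. This bound is sharp only to leading order: we do not obtain the exact curve $\DT$ for sparse profiles at fixed $\varepsilon$. Our results also do not cover coordinate-wise reweighting based on a first estimate, as in \cite{XC}, since the resulting penalty is not symmetric.

\appendix
\part*{Appendix}
\section{Proof of the main theorems}\label{app:proof}

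\subsection{Required background}
\paragraph{Intrinsic volumes} We use the following facts from \cite[Sec.~6.5]{SW} and \cite{ALMT}. A closed convex cone $C\subset\R^m$ has intrinsic volumes $v_0(C),\dots,v_m(C)$. They form a probability vector and are continuous for the Hausdorff distance between the sections of cones by the unit sphere. A $j$-dimensional subspace has $v_j=1$. For $1\le j\le m$, the half-subspace
\[
H_j=\R_+\times\R^{j-1}\times\{0\}^{m-j}
\]
has $v_{j-1}=v_j=1/2$. The statistical dimension is
\[
\delta(C)=\sum_jj\,v_j(C)=\E\dist^2(g,C^\circ),\qquad g\sim\mathcal N(0,I_m),
\]
where $C^\circ$ is the polar cone. It is monotone under inclusion and additive over products. If $C$ is not closed we set $\delta(C)=\delta(\overline C)$.

\paragraph{Kinematic formula} Let $C,D\subset\R^m$ be closed convex cones, with $C$ not a subspace, and let $O$ be Haar distributed on $\mathrm O(m)$. Then \cite{SW,ALMT}
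\begin{equation}\label{eq:kin}
\PP\big(D\cap OC\ne\{0\}\big)=2\sum_{i+j-m\in\{1,3,5,\dots\}}v_i(C)\,v_j(D).
\end{equation}

\paragraph{Cover's theorem} Let $a_1,\dots,a_M\in\R^r$, with $M\ge1$, and let $s_1,\dots,s_M$ be independent uniform signs. Then \cite{Wen,Cov}
\begin{equation}\label{eq:cover}
\PP\big(0\notin\mathrm{conv}\{s_1a_1,\dots,s_Ma_M\}\big)\le2^{1-M}\sum_{i=0}^{r-1}\binom{M-1}{i},
\end{equation}
with equality when every $\min(r,M)$ of the vectors are linearly independent. The inequality follows from the case of equality, because for each choice of signs the event is an open condition on $(a_i)$.

\subsection{Reformulation in terms of half-subspaces}
\begin{lemma}\label{lem:half}
Let $C\subset\R^m$ be a closed convex cone that is not a subspace. Let $N$ have the law of $N(C)$ and be independent of the Haar matrix $O$. Then $\E N=\delta(C)+1/2$, and for every closed convex cone $D$,
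\[
\PP\big(D\cap OC\ne\{0\}\big)=\PP\big(D\cap OH_N\ne\{0\}\big).
\]
\end{lemma}
\begin{proof}
Since $C\ne\{0\}$, we have $N\ge1$. Applying \eqref{eq:kin} to a subspace of codimension $j$ gives
\begin{equation}\label{eq:crofton}
\PP(N>j)=2\big(v_{j+1}(C)+v_{j+3}(C)+\cdots\big),\qquad j\ge0,
\end{equation}
where $v_i=0$ for $i>m$. Hence, for $1\le j\le m$,
\[
\E\,v_j(H_N)=\tfrac12\PP\big(N\in\{j,j+1\}\big)=\tfrac12\big[\PP(N>j-1)-\PP(N>j+1)\big]=v_j(C).
\]
Both sides define probability vectors, so they also agree at $j=0$. Taking first moments gives $\E N-1/2=\delta(C)$. The second claim follows because \eqref{eq:kin} is linear in $v(C)$ and no $H_j$ is a subspace.
\end{proof}
If $C$ is a subspace, then simply $N(C)=\dim C=\delta(C)$ almost surely.

\subsection{Proof of Theorem \ref{th:cone}}
Write $p_A(C)=\PP(\ker A\cap C=\{0\})$. We first assume that the $C_b$ are closed. Let $B$ be the set of blocks for which $C_b$ is not a subspace, and let $M=|B|$. By \eqref{eq:inv},
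\[
p_A(C)=\PP\Big(\ker A\cap\prod_bO_bC_b=\{0\}\Big),
\]
where the $O_b$ are independent Haar matrices, independent of $A$. We take the $N_b$ independent of all of these.

\paragraph{Replacing one block} Fix $b\in B$, the matrix $A$, and closed convex cones $K_c\subset\R^{d_c}$ for $c\ne b$. Define the closed convex cone
\[
Q=\{h\in\ker A:\ h_c\in K_c\text{ for all }c\ne b\}.
\]
If $Q$ contains some $h\ne0$ with $h_b=0$, then $\ker A\cap\prod_cK_c\ne\{0\}$ for every cone $K_b$. Otherwise, compactness of the unit sphere gives $\|h\|\le\kappa\|h_b\|$ on $Q$ for some finite $\kappa$. The cone $D=\{h_b:h\in Q\}$ is then closed, and for every cone $K_b$,
\[
\ker A\cap\prod_cK_c\ne\{0\}\iff D\cap K_b\ne\{0\}.
\]
In both cases the probability of intersection is the same for $K_b=O_bC_b$ and for $K_b=O_bH_{N_b}$: trivially in the first, and by Lemma~\ref{lem:half} in the second.

We apply this to each $b\in B$ in turn, conditionally on $A$ and on the other blocks. We obtain
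\begin{equation}\label{eq:repl}
p_A(C)=\PP\big(\ker A\cap C'=\{0\}\big),\qquad C'=U+\sum_{b\in B}\R_+u_b .
\end{equation}
Here $u_b$ is the first column of $O_b$, seen as a vector in $\R^d$. The subspace $U$ is orthogonal to all the $u_b$ and has dimension
\[
\ell=\sum_{b\in B}(N_b-1)+\sum_{b\notin B}N_b .
\]
The pair $(U,(u_b))$ is independent of $A$. Changing the sign of the first column preserves the Haar measure, so we may replace each $u_b$ by $s_bu_b$, with independent uniform signs $s_b$.

\paragraph{Counting signs} Condition on $A$, $U$ and $(u_b)$. If $A$ is not injective on $U$, the intersection in \eqref{eq:repl} is non-trivial. This is always the case when $\ell>n$.

Otherwise, let $a_b$ be the image of $Au_b$ in the quotient $\R^n/AU$, which has dimension $n-\ell$. A non-zero element of $\ker A\cap C'$ exists if and only if $\sum_b\theta_bs_ba_b=0$ for some non-zero $\theta\in\R_+^B$. By \eqref{eq:cover}, the conditional probability of a trivial intersection is therefore at most
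\[
\Psi(\ell)=\begin{cases}2^{1-M}\sum_{0\le i<n-\ell}\binom{M-1}{i},&M\ge1,\\ \mathbb I(\ell\le n),&M=0.\end{cases}
\]
For $A=G$, the images of the $u_b$ and of an orthonormal basis of $U$ are i.i.d.\ Gaussian vectors. If $\ell\le n$, then almost surely $G$ is injective on $U$ and the $a_b$ are in general position, so equality holds. Thus
\begin{equation}\label{eq:exact}
p_A(C)\le\E\Psi(\ell)=p_G(C)\le\PP(\ell\le n).
\end{equation}
Since $\ell\ge\sum_b(N_b-1)$, this proves \eqref{eq:main} for closed cones.

\paragraph{Cones that are not closed} A convex cone that is dense in a subspace equals that subspace, so $\overline{C_b}$ is not a subspace for $b\in B$. For these blocks, let $C_b^r$ be the cone generated by the first $r$ terms of a dense sequence in $C_b$. Leave the other blocks unchanged, and call the product $C^r$. Each $C^r_b$, $b\in B$, is closed, converges to $\overline{C_b}$, and is not a subspace for large $r$. By \eqref{eq:crofton} and continuity, $N(C_b^r)\to N(\overline{C_b})$ in law.

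Now $C_b^r\subset C_b\subset\overline{C_b}$, so $N(C_b)$ has the law of $N(\overline{C_b})$. Likewise, the equality in \eqref{eq:exact} gives $p_G(C^r)\to p_G(\overline C)$, and hence $p_G(C)=p_G(\overline C)$. Letting $r\to\infty$ in $p_A(C)\le p_A(C^r)\le p_G(C^r)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:thr}}\label{app:thr}
For $x\in\R^m$ define, in the two cases respectively,
\[
C_\rho(x)=\Big\{h:\ \sum_j\rho(x_j+sh_j)\le\sum_j\rho(x_j)\text{ for some }s>0\Big\},\qquad
C_{\rm sym}(x)=\mathrm{cone}\{Px-x\},
\]
where $P$ ranges over permutation matrices. We write $C(x)$ for either cone. Both are convex and satisfy
\begin{equation}\label{eq:super}
C(x)\times C(x')\subset C\big((x,x')\big).
\end{equation}
For $C_\rho$ this follows by taking the smaller of the two steps $s$, and for $C_{\rm sym}$ by permuting the two parts separately.

Let $x_{[b]}$ be the restriction of $x$ to block $b$. Suppose that $h\ne0$ lies in $\ker A\cap\prod_bC(x_{[b]})$. Then $f(x+sh)\le f(x)$ for small $s>0$ and for every penalty allowed in $\mathcal R$. In the symmetric case, this is because $x+sh$ is a convex combination of within-block permutations of $x$. Hence
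\begin{equation}\label{eq:incl}
\mathcal R\subset\Big\{\ker A\cap\prod_bC(x_{[b]})=\{0\}\Big\}.
\end{equation}
For $L=1$ the two events are equal. This is immediate for $\mathcal R_\rho$. For $\mathcal R_{\rm sym}$, take $f$ to be the distance to the convex hull of the permutations of $x$.

Set $\delta_m=\E\,\delta(C(x_1,\dots,x_m))\in[0,m]$. By \eqref{eq:super}, $\delta_{m+m'}\ge\delta_m+\delta_{m'}$. Fekete's lemma allows us to define
\[
\alpha^\star=\lim_{m\to\infty}\delta_m/m .
\]

\paragraph{Proof of (ii)} Fix $m$ such that $(\delta_m-1)/m>\alpha$. Cut each block into pieces of size $m$ and a remainder of size less than $m$. The number $J$ of full pieces satisfies $d/m-L\le J\le d/m$. The design is also block-invariant for this finer partition.

Apply Theorem~\ref{th:cone} conditionally on $x$, with the cone $C(\cdot)$ on each full piece and $\{0\}$ on each remainder. By \eqref{eq:super} and \eqref{eq:incl}, averaging over $x$ gives
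\begin{equation}\label{eq:hoef}
\PP(\mathcal R)\le\PP\Big(\sum_{i=1}^J(N_i-1)\le n+L'\Big),
\end{equation}
where $L'\le L$ is the number of non-empty remainders. The $N_i$ are now i.i.d.\ in $[0,m]$, with mean at least $\delta_m$ by Lemma~\ref{lem:half}. Since $(n+L')/J\to\alpha m<\delta_m-1$, Hoeffding's inequality gives (ii), with $c$ independent of the design.

\paragraph{Proof of (i)} Let $Z_d=N(C(x))/d\in[0,1]$. For the i.i.d.\ design with $L=1$ we have $\PP(\mathcal R)=\PP(Z_d\le n/d)$. Part (ii), applied to this design, gives $\E(\alpha^\star-Z_d)_+\to0$. Lemma~\ref{lem:half} gives $\E Z_d\to\alpha^\star$. Therefore $\E(Z_d-\alpha^\star)_+\to0$, which proves (i). \qed

\section{The case of sparse signals}\label{app:sparse}
We prove Corollary~\ref{cor:sparse}. The statistical dimension of $C_{|\cdot|}(x)$ depends only on the support of $x$, so we may assume throughout that $\nu$ is as in (b). We show that, for an absolute constant $C_1$,
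\begin{equation}\label{eq:sandwich}
m\DT-C_1\sqrt{m\log(2m)}\le\E\,\delta(C_{\rm sym}(x))\le\E\,\delta(C_{|\cdot|}(x))\le m\DT,\qquad x\sim\pi^{\otimes m}.
\end{equation}
This identifies $\alpha^\star$. The statement for blocks of size $m$ then follows from \eqref{eq:hoef} with $L'=0$.

The middle inequality holds because $C_{\rm sym}(x)\subset C_{|\cdot|}(x)$. Let $t>0$ be the minimiser in \eqref{eq:DT}, so that
\begin{equation}\label{eq:stat}
\varepsilon t=(1-\varepsilon)\,\E(|g|-t)_+ .
\end{equation}
For $g\sim\mathcal N(0,I_m)$ independent of $x$, define
\[
h_j=\begin{cases}g_j-t\sign(x_j),&x_j\ne0,\\ \sign(g_j)(|g_j|-t)_+,&x_j=0.\end{cases}
\]
Then $\E h_j=0$ and $\E h_j^2=\DT\le1$. Since $g-h\in t\,\partial\|x\|_1\subset C_{|\cdot|}(x)^\circ$, the last inequality in \eqref{eq:sandwich} follows. Moreover, by \eqref{eq:stat},
\[
\E[2g_jh_j-h_j^2]=\varepsilon(1-t^2)+(1-\varepsilon)\big[\E(|g_j|-t)_+^2+2t\,\E(|g_j|-t)_+\big]=\DT .
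\]

For the first inequality, transpositions show that $C_{\rm sym}(x)^\circ$ is contained in
\[
\mathcal M=\{v:\ x_i<x_j\Rightarrow v_i\le v_j\}.
\]
Let $v$ be the projection of $g$ on $\mathcal M$. Truncation preserves $\mathcal M$, so $\|v\|_\infty\le\|g\|_\infty$. From $\|g-v\|^2\ge2\langle g-v,h\rangle-\|h\|^2$ we get
\begin{equation}\label{eq:lowsym}
\E\,\delta(C_{\rm sym}(x))\ge m\DT-2\,\E\langle v,h\rangle .
\end{equation}
Call $I\subset\{1,\dots,m\}$ an upper set if $i\in I$ and $x_j>x_i$ imply $j\in I$. Write $h(I)=\sum_{j\in I}h_j$ and $S=\sum_jh_j$. The level sets $\{j:v_j>s\}$ are upper sets, so
\[
\langle v,h\rangle=S\min_jv_j+\int_{\min v}^{\max v}h(\{j:v_j>s\})\,\mathrm ds\le\|g\|_\infty\Big(|S|+2\max_{I\text{ upper}}h(I)\Big).
\]
The non-zero entries of $x$ are almost surely distinct, so upper sets are of three kinds.
\begin{itemize}[noitemsep]
\item If $I=\{j:x_j>u\}$ with $u\ge0$, then $h(I)\le\sum_{j\in I}g_j$.
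\item If $I=\{j:x_j\ge u\}$ with $u\le0$, then $h(I)\le S-\sum_{j\notin I}g_j$.
\item If $\{j:x_j>0\}\subset I\subset\{j:x_j\ge0\}$, then $h(I)\le\sum_j\big[h_j\mathbb I(x_j>0)+(h_j)_+\mathbb I(x_j=0)\big]$.
\end{itemize}
The first two bounds involve partial sums of the $g_j$ in an order that is independent of $g$. By Doob's inequality, the largest such sum in absolute value has $L^2$ norm at most $2\sqrt m$. The third bound is a sum of i.i.d.\ terms that are centred by \eqref{eq:stat} and have second moment at most one. Also $\E S^2\le m$ and $\E\|g\|_\infty^2=O(\log(2m))$. The Cauchy--Schwarz inequality gives $\E\langle v,h\rangle\le(C_1/2)\sqrt{m\log(2m)}$ for an absolute $C_1$. With \eqref{eq:lowsym}, this proves \eqref{eq:sandwich}. \qed

\section{Noisy observations}\label{app:noise}
We prove Theorem~\ref{th:noise}. Following \cite{CM}, we add a small ridge term centred at the signal, which can only reduce the error. We compute the limiting cost through a convex auxiliary problem, as in \cite{MM}, written over $L^2$ as in \cite{MRSY}. The new step is in Appendix~\ref{app:alloc}, where the rows of the coupled design are shared out among the column blocks.

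\subsection{The limiting problem}
We use the following form of the generalised convex Gaussian min-max theorem of \cite{Akh}. Let $G_a\in\R^{n_a\times d}$, $g_a\in\R^d$ and $g'_a\in\R^{n_a}$, for $a\le K$, be independent and standard Gaussian. Let $D_a$ be fixed $d\times d$ matrices. Let $h$ and each $u_a$ range over compact convex sets, and let $\psi(h,u)$ be continuous and convex-concave. Set
\begin{align*}
\Phi^{\rm P}&=\min_h\max_u\ \sum_au_a^\top G_aD_ah+\psi(h,u),\\
\Phi^{\rm A}&=\min_h\max_u\ \sum_a\big(\|D_ah\|\,u_a^\top g_a'-\|u_a\|\,g_a^\top D_ah\big)+\psi(h,u).
\end{align*}
Then, for all $c\in\R$ and $\eta>0$,
\begin{equation}\label{eq:cgmt}
\PP(|\Phi^{\rm P}-c|>\eta)\le2^K\,\PP(|\Phi^{\rm A}-c|\ge\eta).
\end{equation}

Let $F(h)$ be the cost \eqref{eq:erm} at $w=x+h$, divided by $d$. For $\gamma>0$ put
\[
\Phi_d(\gamma)=\min_h\Big\{F(h)+\frac{\gamma}{2d}\|h\|^2\Big\}.
\]
To describe the limit, take independent $x\sim\pi$ and $g\sim\mathcal N(0,I_K)$. For square-integrable functions $h_1,\dots,h_L$ of $(x,g)$, define
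\begin{align*}
q_a(h)&=\sum_b\beta_bW_{ab}\,\E h_b^2,\qquad
J_a(h)=\sqrt{\alpha_a(\sigma^2+q_a(h))}-\sum_b\beta_b\sqrt{W_{ab}}\,\E[g_ah_b],\\
\mathcal A_\gamma(h)&=\sum_a\frac{\omega_a}{2}J_a(h)_+^2+\sum_b\beta_b\,\E\Big[\rho_b(x+h_b)+\frac\gamma2h_b^2\Big].
\end{align*}
Let $w_b^0$ be the minimiser of $\rho_b$, and assume without loss of generality that $\rho_b(w_b^0)=0$. Each $J_a$ is convex and continuously differentiable, since $\sigma>0$. Thus $\mathcal A_\gamma$ is strongly convex and lower semi-continuous, and it is finite at $h_b=w_b^0-x$. It has a unique minimiser $h^\gamma$. Write $\Phi(\gamma)=\mathcal A_\gamma(h^\gamma)$ and $E_b^\gamma=\E(h^\gamma_b)^2$. With $c_a=\omega_aJ_a(h^\gamma)_+$ and $q_a=q_a(h^\gamma)$, set
\begin{equation}\label{eq:par}
\chi_b=\sum_ac_aW_{ab}\sqrt{\frac{\alpha_a}{\sigma^2+q_a}},\qquad Z_b=\sum_ac_a\sqrt{W_{ab}}\,g_a .
\end{equation}
The optimality condition reads, almost surely,
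\begin{equation}\label{eq:kkt}
0\in(\chi_b+\gamma)h_b^\gamma-Z_b+\partial\rho_b(x+h_b^\gamma).
\end{equation}

\begin{lemma}\label{lem:value}
For each $\gamma>0$, $\Phi_d(\gamma)\to\Phi(\gamma)$ in probability.
\end{lemma}
\begin{proof}
Write $A_a=G_aD_a$, with $D_a=\mathrm{diag}\big(\sqrt{W_{a,b(j)}/d}\big)$, and use
\[
\frac{\omega_a}2\|A_ah-\sigma\xi_a\|^2=\max_{u_a}\Big\{u_a^\top(A_ah-\sigma\xi_a)-\frac{\|u_a\|^2}{2\omega_a}\Big\}.
\]
In the auxiliary problem, the maximum over $u_a$ is
\[
\frac{\omega_a}{2}\Big(\big\|\,\|D_ah\|g_a'-\sigma\xi_a\big\|-g_a^\top D_ah\Big)_+^2 .
\]
In both problems the unnormalised cost is at least $\gamma\|h\|^2/2$, and with probability tending to one it is $O(d)$ at $h_j=w^0_{b(j)}-x_j$. The minimisers therefore have norm $O(\sqrt d)$. For $h$ in such a ball, the maximisers $u_a$ also have norm $O(\sqrt d)$. We may thus restrict $h$ and the $u_a$ to deterministic balls of radius $O(\sqrt d)$, and apply \eqref{eq:cgmt} conditionally on $x$ and $\xi$.

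By the law of large numbers, $\|sg_a'-\sigma\xi_a\|^2/d\to\alpha_a(s^2+\sigma^2)$ uniformly for bounded $s$. Hence, uniformly on the ball, the auxiliary cost divided by $d$ is $\mathcal A^d_\gamma(h)+o_P(1)$. Here $\mathcal A_\gamma^d$ is obtained from $\mathcal A_\gamma$ by replacing each $\beta_b\E$ by $d^{-1}\sum_{j:b(j)=b}$, with samples $(x_j,g_{1j},\dots,g_{Kj})$. This function is $\gamma$-strongly convex for the inner product $\langle\cdot,\cdot\rangle/d$.

Let $\tilde h_j=h^\gamma_{b(j)}(x_j,g_{1j},\dots,g_{Kj})$. By the law of large numbers, $\mathcal A_\gamma^d(\tilde h)\to\Phi(\gamma)$, and the empirical versions of $q_a$ and $c_a$ at $\tilde h$ converge to $q_a$ and $c_a$. By \eqref{eq:kkt}, $\mathcal A_\gamma^d$ therefore has a subgradient $\zeta$ at $\tilde h$, for this inner product, of the form
\[
\zeta_j=\theta_{b(j)}\tilde h_j+\sum_a\theta_{a,b(j)}\,g_{aj},
\]
where the finitely many coefficients $\theta$ are $o_P(1)$. Thus $\|\zeta\|^2/d\to0$ in probability. Strong convexity gives
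\[
0\le\mathcal A^d_\gamma(\tilde h)-\min\mathcal A_\gamma^d\le\frac{\|\zeta\|^2}{2\gamma d}\to0 .
\]
The ball can be chosen to contain $\tilde h$ with probability tending to one, and the lemma follows.
\end{proof}

Let $\hat h$ minimise $F$, and let $\hat h^\gamma$ attain $\Phi_d(\gamma)$. Comparing the two costs at these two points gives $\|\hat h\|\ge\|\hat h^\gamma\|$. Also $\Phi_d(2\gamma)\le\Phi_d(\gamma)+\gamma\|\hat h^\gamma\|^2/(2d)$. Therefore
\[
\frac{\|\hat h\|^2}{d}\ge\frac2\gamma\big(\Phi_d(2\gamma)-\Phi_d(\gamma)\big)\ \xrightarrow{\ P\ }\ \frac2\gamma\big(\Phi(2\gamma)-\Phi(\gamma)\big)\ge\sum_b\beta_bE_b^{2\gamma},
\]
where the last step uses $\Phi(\gamma)\le\mathcal A_\gamma(h^{2\gamma})$. It remains to prove that
\begin{equation}\label{eq:goal}
\limsup_{\gamma\to0}\sum_b\beta_bE_b^\gamma\ge\bar e(\alpha).
\end{equation}

\subsection{Removing the ridge term}
We may assume that the left side of \eqref{eq:goal} is finite. The $E_b^\gamma$, and hence the $c_a$, are then bounded as $\gamma\to0$. Pass to a sequence along which they converge. From now on $E_b$, $c_a$, $q_a$, $\chi_b$ and $Z_b$ denote the limits. They satisfy \eqref{eq:par} and $q_a=\sum_b\beta_bW_{ab}E_b$. There are two kinds of blocks.

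If $\chi_b>0$, then by \eqref{eq:kkt} the variable $x+h_b^\gamma$ converges pointwise to $\Prox_{\rho_b/\chi_b}(x+Z_b/\chi_b)$. Fatou's lemma gives
\begin{equation}\label{eq:nondeg}
E_b\ge R(\tau_b),\qquad\tau_b^2=\chi_b^{-2}\sum_ac_a^2W_{ab}>0 .
\end{equation}

If $\chi_b=0$, then $Z_b=0$. A convex function on $\R$ with a unique minimiser grows at least linearly, so \eqref{eq:kkt} forces $x+h_b^\gamma\to w_b^0$. Moreover, $\Prox_{\lambda\rho_b}(u)\to w_b^0$ as $\lambda\to\infty$, and $|\Prox_{\lambda\rho_b}(u)-w^0_b|\le|u-w_b^0|$. Fatou's lemma and dominated convergence give
\begin{equation}\label{eq:deg}
E_b\ge\E(w_b^0-x)^2\ge R(\tau)\qquad\text{for all }\tau>0 .
\end{equation}

For $\tau>0$, $R(\tau)$ is at least the Bayes error of a Gaussian channel, which is positive because $\pi$ is not a point mass. So $E_b>0$ for every $b$, and $q_a>0$ for every $a$. The second inequality in \eqref{eq:deg} holds for any block and shows that $e$ is bounded. Hence $\bar e$ is convex and bounded on $(0,\infty)$, and therefore non-increasing.

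\subsection{Sharing the rows among the blocks}\label{app:alloc}
Column block $b$ is responsible for a fraction $\beta_bW_{ab}E_b/q_a$ of the interference $q_a$ in row block $a$. We give it the same fraction of those rows. Its resulting sampling ratio is
\begin{equation}\label{eq:share}
r_b=E_b\sum_a\frac{\alpha_aW_{ab}}{q_a}>0,\qquad\text{and}\qquad\sum_b\beta_br_b=\sum_a\alpha_a=\alpha .
\end{equation}
We claim that $E_b\ge\bar e(r_b)$ for every $b$. If $\chi_b=0$, this follows from \eqref{eq:deg} and the definition of $e$.

If $\chi_b>0$, restrict the sums to those $a$ with $W_{ab}>0$, and put
\[
p_a=\alpha_aW_{ab},\qquad\kappa_a=\frac{c_aW_{ab}}{\chi_b}\sqrt{\frac{\alpha_a}{\sigma^2+q_a}} .
\]
Both families sum to one. Two applications of the Cauchy--Schwarz inequality give
\[
\tau_b^2=\sigma^2\sum_a\frac{\kappa_a^2}{p_a}+\sum_a\frac{\kappa_a^2q_a}{p_a}\ \ge\ \sigma^2+\Big(\sum_a\frac{p_a}{q_a}\Big)^{-1}=\sigma^2+\frac{E_b}{r_b}.
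\]
Thus $\tau_b^2=\sigma^2+E_b/r_b'$ for some $r_b'\in(0,r_b]$. By \eqref{eq:nondeg} and \eqref{eq:curve}, $E_b\ge e(r_b')\ge\bar e(r_b')\ge\bar e(r_b)$, which proves the claim.

Jensen's inequality and \eqref{eq:share} now give $\sum_b\beta_bE_b\ge\bar e(\alpha)$. This is \eqref{eq:goal}, and Theorem~\ref{th:noise} follows. \qed

\section{Independent Gaussian columns}\label{app:free}
We prove Theorem~\ref{th:free} by bounding the norm of a dual certificate from both sides. Let $a_j$ be the columns of $A$ and let $s_j=\sign(x_j)\in\{0,\pm1\}$. The columns are independent and symmetric, so we may assume that the $s_j$ are symmetric. Define
\[
Y_j=\begin{cases}\{u\in\R^n:\ \langle a_j,u\rangle=s_j\},&s_j\ne0,\\ \{u\in\R^n:\ |\langle a_j,u\rangle|\le1\},&s_j=0.\end{cases}
\]
By linear programming duality, recovery implies the event $\mathcal F=\{\bigcap_jY_j\ne\emptyset\}$. Let $u$ be the point of least norm in $\bigcap_jY_j$, and $u^{(j)}$ the point of least norm in $\bigcap_{i\ne j}Y_i$. Each is set to zero if the corresponding set is empty. Put $v=A^\top u$ and $\phi_j=\langle a_j,u^{(j)}\rangle$.

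\paragraph{Lower bound} Condition on $A$, and let $M=\E_s[vs^\top]/\sqrt\varepsilon$. Its columns lie in the row space of $A$, so its rank is at most $n$. The variables $s_j/\sqrt\varepsilon$ are orthonormal, and Bessel's inequality gives
\[
(\tr M)^2\le n\|M\|_{\rm F}^2\le n\,\E_s\|v\|^2 .
\]
On the other hand, $\langle v,s\rangle=\|s\|_1\mathbb I(\mathcal F)$ and $\PP(\mathcal F)\to1$, so $\E\tr M=(\sqrt\varepsilon-o(1))d$. By Jensen's inequality,
\begin{equation}\label{eq:low}
(\varepsilon-o(1))\,d^2\le n\,\E\|v\|^2 .
\end{equation}

\paragraph{Upper bound} We first show that at most $n+1$ indices satisfy $|\phi_j|>1$. This is the counting argument behind the sampling lemma of \cite{GW}. On $\mathcal F$, the optimality conditions and Carath\'eodory's theorem give at most $n$ constraints for which $u$ is already the point of least norm. For any other $j$ we have $u^{(j)}=u$, so $|\phi_j|\le1$. Outside $\mathcal F$, Helly's theorem gives at most $n+1$ constraints with empty intersection. For any other $j$ we have $u^{(j)}=0$.

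The vector $u^{(j)}$ is independent of $a_j$. Given $u^{(j)}$, the variable $\phi_j$ is therefore centred Gaussian, with some variance $\sigma_j^2$. It follows that
\[
\PP(|g|>t)\sum_j\PP(\sigma_j>1/t)\le\sum_j\PP(|\phi_j|>1)\le n+1 .
\]
We always have $|v_j|\le1$. On $\mathcal F$, if $s_j=0$ and $|\phi_j|\le1$, then $u=u^{(j)}$ and $v_j=\phi_j$. So in all cases $v_j^2\le|s_j|+\min(\phi_j^2,1)$. Since $\E\min(\phi_j^2,1)\le t^{-2}+\PP(\sigma_j>1/t)$, we obtain
\[
\E\|v\|^2\le\varepsilon d+\frac d{t^2}+\frac{n+1}{\PP(|g|>t)} .
\]
Together with \eqref{eq:low}, this proves \eqref{eq:free}.

Finally, taking $t^2=2\log(1/\varepsilon)$ in \eqref{eq:DT} shows that $\DT(\varepsilon)\le(2+o(1))\,\varepsilon\log(1/\varepsilon)$. We may therefore assume that $\alpha\le2\varepsilon\log(1/\varepsilon)$. Fix $\eta\in(0,1)$ and take $t^2=2(1-\eta)\log(1/\varepsilon)$ in \eqref{eq:free}. Then $\alpha/\PP(|g|>t)\le\varepsilon^{\eta+o(1)}$, so the bracket in \eqref{eq:free} is $(1+o(1))/t^2$. Hence $\alpha\ge(2-2\eta-o(1))\,\varepsilon\log(1/\varepsilon)$, and $\eta$ is arbitrary. \qed

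\end{document}
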